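# Ties and Margins in Optimal F-Measure Classification of Independently Judged Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis showed that, when documents are judged independently, a classification maximizing expected $F_\beta$ never prefers a less probable class member to a more probable one. His theorem allows the assigned and unassigned documents to be arbitrarily close in probability, or tied. We show that they are always separated by a margin. For independent judgments and fixed $0<\beta<\infty$, the margin is at least a constant times $(F^*/n)^2$, where $n$ is the number of documents and $F^*$ is the optimal expected score. If a correct empty classification earns a fixed positive score, the smallest possible margin is $(2\beta^4+o(1))(\ln n)^2/n^4$. Under the same assumptions, a nonempty family of classifications is the set of optima of some test set exactly when it is nested. We prove corresponding results for the Jaccard measure.

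## 1 Introduction

A system that must maximize the expected F-measure on a batch of documents usually sorts them by probability of class membership and cuts the list somewhere. The justification is a theorem of Lewis [1]: if judgments are independent, and an optimal classification assigns document $j$ to the class but not document $l$, then $p_j\ge p_l$. Natarajan and colleagues [2] extended this conclusion to a large family of measures, and Dai and Li [3] developed it for image segmentation.

These results leave some basic questions open:

- A classifier calibrated by binning gives many documents the same probability. Can it be optimal to assign only part of a bin?
- Two documents have almost the same probability. How different must they be before an optimal system treats them differently?
- A system searches the ranking for the best cutoff. Can it rely on expected effectiveness rising and then falling?

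We answer these questions for independent judgments and $0<\beta<\infty$:

1. We replace $p_j\ge p_l$ by an explicit lower bound on $p_j-p_l$. The margin is positive unless every probability is zero.
2. When a correct empty classification earns a positive score, we show that the bound is asymptotically sharp, and we find the smallest margin on $n$ documents, including its leading constant.
3. Under the same convention, we show that the cutoffs can be ordered by expected effectiveness in any way at all.

Section 2 fixes notation. Section 3 states a strengthened ranking principle and relates it to earlier work. Sections 4 and 5 present the results for $F_\beta$, and Section 6 those for the Jaccard measure. Formal statements and proofs are in the appendices.

## 2 Measuring Expected Effectiveness

We use the model of [1]. The judgments $Z_1,\dots,Z_n$ are independent Bernoulli variables with parameters $p_1\ge\dots\ge p_n$. Put $R=\sum_i Z_i$ and $\mu=\sum_i p_i$. Throughout, $0<\beta<\infty$ is fixed and $b=\beta^2$.

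A classification that assigns $k\ge1$ documents, of which $A$ are class members, scores

$$F_\beta=\frac{(1+b)A}{k+bR}.$$

The empty classification scores a constant $C_F\in[0,1]$ if $R=0$, and scores 0 otherwise. The usual choice is $C_F=1$. A classification is *optimal* if it maximizes the expected score, and $F^*$ denotes that maximum.

Replacing an assigned document $j$ by an unassigned document $l$ changes the expected score by

$$(1+b)(p_l-p_j)\,\mathrm E\left[\frac1{k+b+b\sum_{i\ne j,l}Z_i}\right].$$

This gives Lewis's theorem. After reordering tied documents, every optimal classification is therefore a *cutoff* $k$, which assigns documents $1,\dots,k$. The expected scores of the cutoffs are

$$e_0=C_F\prod_i(1-p_i),\qquad e_k=(1+b)f_k,\qquad f_k=\mathrm E\left[\frac{Z_1+\dots+Z_k}{k+bR}\right]\quad(k\ge1).$$

For $1\le k\le n-1$, the *margin* of cutoff $k$ is $\delta_k=p_k-p_{k+1}$.

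## 3 Separating Assigned from Unassigned Documents

Lewis considered two principles. The Probability Ranking Principle (PRP) says that some cutoff is optimal. The Probability Thresholding Principle asks for a single threshold that is optimal on every test set, and he showed that it fails for the F-measure. We study a different strengthening of the PRP:

> **The Probability Separation Principle (PSP):** Unless all probabilities of class membership are zero, every document assigned by an optimal classification is strictly more probable than every document it leaves unassigned.

The PSP does not follow from the monotonicity condition that yields the PRP in [2]. One measure covered by that condition is the G-mean, $\sqrt{\text{recall}\cdot(1-\text{fallout})}$. Figure 1 shows a test set on which splitting a tie gives a higher expected G-mean than any threshold does.

| Measure | Test set $p_i$'s | Cutoff 1 | Cutoff 2 | Cutoff 3 |
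|---|---|---|---|---|
| G-mean | 1, 0.5, 0.5, 0 | 0.748 | 0.783\* | 0.748 |
| $F_1$ | 1, 0.43, 0.43 | 0.744\* | 0.732 | 0.740 |

*Figure 1: Expected effectiveness on two small test sets. Cutoff 2 splits a tie. The best cutoffs are starred, and those not shown score 0.*

For the F-measure, earlier work has largely set ties aside. Dai and Li [3] assume distinct probabilities. Ye and colleagues [4, Theorem 8] restrict their comparison of optimal and threshold classifiers to classifications that do not split ties, and remark that optimal classifications may violate this restriction. They cite [1], but the tie-splitting example there concerns squared error in counting. Lipton, Elkan, and Narayanaswamy [5] treat the case in which all probabilities are equal.

The usual approximation to the expected score does not settle the matter. Lewis's ratio of expectations, $(1+b)\sum_{i\le k}p_i/(k+b\mu)$, equals $2/3$ at every nonempty cutoff of $(1,\frac13,\frac13,\frac13)$ when $\beta=1$. Any separation must come from the fluctuations that this approximation discards.

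## 4 Van Rijsbergen's F Measure

For a cutoff $1\le k\le n-1$, define

$$\Lambda=k+b\mu,\qquad K=\sum_{i<k}p_i(p_i-p_k)+b\,p_k\sum_{i\ne k}p_i(1-p_i).\tag{1}$$

Here $\Lambda$ is the expected denominator of $F_\beta$. Every term of $K$ is nonnegative. Appendix A proves that if cutoff $k$ is optimal, then

$$p_k-p_{k+1}\ \ge\ \frac{2bK}{(\Lambda+2b)^3}.\tag{2}$$

It also derives the simpler bound

$$p_k-p_{k+1}\ \ge\ c_\beta\left(\frac{F^*}{n}\right)^2,\tag{3}$$

where $c_\beta>0$ depends only on $\beta$. Thus $F_\beta$ satisfies the PSP. Apart from the all-zero test set, the restriction imposed in [4] is met automatically.

Now fix $C_F>0$. Appendix C shows that both bounds are sharp. The two sides of (2) have ratio tending to 1 whenever $k\ge2$, both neighboring cutoffs are also optimal, and $\Lambda\to\infty$. Such test sets exist. Bound (3) is attained up to a constant factor at every order of magnitude of $F^*$ from $(\ln n)/n$ to 1.

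Finally, let $\gamma_n$ be the infimum of the margins of optimal cutoffs over all test sets of size $n$. It is the largest number for which Lewis's conclusion can be replaced by $p_j\ge p_l+\gamma_n$. We prove that

$$\gamma_n=(2\beta^4+o(1))\,\frac{(\ln n)^2}{n^4}.\tag{4}$$

The restrictions on $\beta$ and $C_F$ are needed. If $\beta=0$ and all probabilities are equal, all nonempty classifications tie. If $C_F=0$, cutoff 1 is optimal for $(\varepsilon,0,\dots,0)$, so no positive bound can depend on $n$ alone.

## 5 Choosing Among Cutoffs

The PSP implies that every optimal classification is obtained by thresholding the probabilities, with a threshold that depends on the test set. If the probabilities take $d$ distinct values, only $d+1$ classifications need be examined. It also implies that the optimal classifications are nested.

When $C_F>0$, nesting is the only constraint. Appendix B shows that every ordering of $e_0,\dots,e_n$, with or without ties, occurs for some $1>p_1>\dots>p_n>0$. Expected effectiveness may have a local maximum at every second cutoff, and all $n+1$ cutoffs may be optimal at once.

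Independence matters here. Zhang [6] constructs dependent judgments for which all supersets of a fixed core are optimal for $F_1$. Those optima are not nested, and many of them split ties.

## 6 The Jaccard Measure

The Jaccard measure is $J=A/(k+R-A)$, with the same convention for the empty classification. It is known to satisfy the PRP under independence [2, 3]. Although $J$ is an increasing function of $F_1$, the function is not linear, so the two expectations need separate arguments.

Let $J^*$ be the optimal expected score. Appendix D shows that, for independent judgments, an optimal cutoff satisfies

$$\delta_k\ge\frac{2p_kp_{k+1}(1-p_{k+1})^2}{n^2}\qquad\text{and}\qquad \delta_k\ge\frac1{16}\left(\frac{J^*}{n}\right)^2.\tag{5}$$

For fixed $C_F>0$, the smallest margin is $(2+o(1))(\ln n)^2/n^4$, as for $F_1$, and the conclusions of Section 5 hold as well.

## 7 Discussion

The exchange argument behind the PRP compares classifications of equal size, so it cannot distinguish tied documents. Our proof compares three consecutive sizes. The gain from adding document $k$ is the integral of an increasing function. The gain from adding document $k+1$ is the integral of the same function, reweighted toward its larger values, minus a multiple of $p_k-p_{k+1}$. If the first gain is nonnegative and the second is not positive, the probability must have dropped.

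The tools are classical. Writing negative moments as integrals of generating functions is a device of Chao and Strawderman [7], and our extremal test sets come from the lemma of Knaster, Kuratowski, and Mazurkiewicz [8]. One auxiliary step, Equation 9, is a form of the relation between threshold and optimal score discussed in [5], and we do not claim it as a contribution.

## 8 Future Work

Our extremal test sets are obtained nonconstructively. We do not know whether the test set on which all cutoffs tie is unique, or whether it attains $\gamma_n$ exactly for each $n$. It would also be useful to have a condition on an effectiveness measure that decides whether the PSP holds.

## 9 Conclusion

For independently judged documents and $0<\beta<\infty$, an optimal $F_\beta$ classifier can cut its ranking only at a gap in the probabilities, unless they are all zero. We have bounded that gap from below. Under the usual convention for empty classifications the bound is asymptotically sharp, and the possible sets of optima are exactly the nonempty nested families.

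## A $F_\beta$ Satisfies the PSP

We repeatedly use Chebyshev's association inequality: two functions of one real random variable that are both nondecreasing, or both nonincreasing, have nonnegative covariance.

**Theorem 1:** Let $Z_1,\dots,Z_n$ be independent Bernoulli variables with parameters $p_1\ge\dots\ge p_n$, not all zero. Let $0<\beta<\infty$ and $0\le C_F\le1$. If a cutoff $1\le k\le n-1$ is optimal for $F_\beta$, then (2) and (3) hold. In particular $p_k>p_{k+1}$.

**Proof:** Write $p=p_k$, $q=p_{k+1}$, and $\delta=p-q$. Define

$$A=\sum_{i\le k}Z_i,\qquad D=k+bR,\qquad H=DZ_k-A,$$

$$D_i=k+b+b\sum_{j\ne i}Z_j,\qquad U=k+b+b\sum_{j\ne k,k+1}Z_j,\qquad V=D_k=U+bZ_{k+1}.$$

If $R=0$ then $H=0$, and otherwise $D>1$. A ratio with zero numerator is read as 0.

*Step 1: Comparing neighboring cutoffs.* We have

$$\mathrm E\left[\frac{H}{D(D-1)}\right]\ge0.\tag{6}$$

For $k\ge2$ the left side is $\mathrm E[A/D-(A-Z_k)/(D-1)]=f_k-f_{k-1}$. For $k=1$ the inequality holds because $H=(D-1)Z_1\ge0$. Next,

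$$f_{k+1}-f_k=\mathrm E\left[\frac{DZ_{k+1}-A}{D(D+1)}\right]=\mathrm E\left[\frac{H}{D(D+1)}\right]-\mathrm E\left[\frac{Z_k-Z_{k+1}}{D+1}\right].\tag{7}$$

When $Z_k\ne Z_{k+1}$ we have $D=U$, so the last expectation is $\delta\,\mathrm E[1/(U+1)]$. Since $f_{k+1}\le f_k$,

$$\delta\,\mathrm E\left[\frac1{U+1}\right]\ge\mathrm E\left[\frac{H}{D(D+1)}\right].\tag{8}$$

For $i\le k$, the variable $D_i$ is stochastically no larger than $D_k$. Using (6), then association, then this comparison,

$$p\,\mathrm E\frac1{D_k-1}\ge\sum_{i\le k}p_i\,\mathrm E\frac1{D_i(D_i-1)}\ge\sum_{i\le k}p_i\,\mathrm E\frac1{D_i}\;\mathrm E\frac1{D_i-1}\ge f_k\,\mathrm E\frac1{D_k-1}.$$

Hence

$$p_k\ge f_k=F^*/(1+b)>0.\tag{9}$$

This used only (6), so it also holds for an optimal cutoff $k=n$.

*Step 2: An increasing function.* For $0<x\le1$ let $h(x)=\mathrm E[Hx^D]/\mathrm E[x^V]$. Put $\theta=x^b$ and $N_i=1-p_i+p_i\theta$. Independence gives

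$$\mathrm E[x^V]=x^k\theta\prod_{i\ne k}N_i,\qquad \mathrm E[Z_ix^D]=\frac{p_iN_k}{N_i}\,\mathrm E[x^V],\qquad \mathrm E[DZ_kx^D]=p\,\mathrm E[Vx^V].$$

Therefore

$$h=p\left(k+b+b\sum_{i\ne k}\frac{p_i\theta}{N_i}\right)-\sum_{i\le k}\frac{p_iN_k}{N_i},$$

$$\frac{dh}{d\theta}=bp\sum_{i\ne k}\frac{p_i(1-p_i)}{N_i^2}+\sum_{i<k}\frac{p_i(p_i-p)}{N_i^2}.$$

All terms of the derivative are nonnegative, and $\theta\le N_i\le1$. Thus

$$K\le\frac{dh}{d\theta}\le\frac K{\theta^2}.\tag{10}$$

*Step 3: A covariance.* Let $m=\mathrm E[1/(V(V-1))]$. Define a joint law $Q$ for $(V,X)$ as follows. Reweight the law of $V$ by $1/(mV(V-1))$. Given $V$, let $X$ have the beta density $V(V-1)x^{V-2}(1-x)$ on $(0,1)$. The marginal density of $X$ is then $\mathrm E[x^V]\,x^{-2}(1-x)/m$.

Since $\int_0^1x^{v-2}(1-x)\,dx=1/(v(v-1))$ for $v>1$,

$$\mathrm E\left[\frac H{D(D-1)}\right]=m\,\mathrm E_Q[h(X)],\qquad \mathrm E\left[\frac H{D(D+1)}\right]=m\,\mathrm E_Q[Xh(X)].\tag{11}$$

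The integrals converge absolutely because $H\ne0$ implies $D>1$. By (6), $\mathrm E_Q[h(X)]\ge0$. By (10), $h(x)-Kx^b$ is nondecreasing. So (8) and association give

$$\delta\,\mathrm E\left[\frac1{U+1}\right]\ge m\operatorname{cov}_Q(h(X),X)\ge mK\operatorname{cov}_Q(X^b,X).\tag{12}$$

Whenever $V+t>1$, direct integration gives

$$\psi_t(V):=\mathrm E_Q[X^t\mid V]=\frac{V(V-1)}{(V+t)(V+t-1)},$$

$$\operatorname{cov}_Q(X^t,X\mid V)=\frac{2t\,V(V-1)}{(V+1)(V+t-1)(V+t)(V+t+1)}.$$

By the law of total covariance,

$$m\operatorname{cov}_Q(X^t,X)=\mathrm E\left[\frac{2t}{(V+1)(V+t)\big((V+t)^2-1\big)}\right]+m\operatorname{cov}_Q\big(\psi_t(V),\psi_1(V)\big).\tag{13}$$

Both $\psi_b$ and $\psi_1$ are increasing, so the last term is nonnegative for $t=b$. Consequently

$$\delta\,\mathrm E\left[\frac1{U+1}\right]\ge2bK\,\mathrm E\left[\frac1{(V+1)(V+b)^3}\right].\tag{14}$$

*Step 4: Proof of (2).* The function $v\mapsto1/((v+1)(v+b)^3)$ is convex. Conditioning on $U$, Jensen's inequality lets us replace $V$ in (14) by $U+bq$. Since $U\ge b$, we have $U+b+bq\le3(U+1)$, and so

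$$\frac{U+1+bq}{U+1}\le1+\frac{3bq}{U+b+bq}\le\left(\frac{U+b+2bq}{U+b+bq}\right)^3.$$

Using this, and then association and Jensen's inequality,

$$\mathrm E\frac1{(V+1)(V+b)^3}\ge\mathrm E\frac1{(U+1)(U+b+2bq)^3}\ge\frac{\mathrm E[1/(U+1)]}{(\mathrm E U+b+2bq)^3}.$$

Finally $\mathrm EU+b+2bq=\Lambda+2b-b\delta\le\Lambda+2b$. Substituting in (14) proves (2).

*Step 5: Proof of (3).* A document $i<k$ contributes $p_i[(p_i-p)+bp(1-p_i)]$ to $K$, and a document $i>k$ contributes $bp\,p_i(1-p_i)$. Each contribution is at least $p_i(1-p)\min(1,bp)$, so

$$K\ge(1-p)\min(1,bp)\,(\mu-p).\tag{15}$$

We next keep $q$ away from 1. Let $G=k+1+b\sum_{i\ne k+1}Z_i$, and put $g_0=\mathrm E[1/G]$ and $g_1=\mathrm E[1/(G+b)]$. Since $G\ge2$, we have $g_0\le(1+b/2)g_1$. The first equality in (7), together with $A/D\le1/(1+b)$, gives

$$(1+b)qg_1\le qg_1+(1-q)g_0.$$

Thus $bq\le(1-q)(1+b/2)$. Equivalently, $1-q\ge2\eta$, where $\eta=b/(2+3b)$.

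Write $f=f_k$, and note that $f\le1\le\Lambda$ and $\eta<1/2$. If $\delta\ge\min(\eta,f/2)$, then $\delta\ge\eta(f/\Lambda)^2$.

Otherwise $1-p\ge\eta$, and (9) gives $q\ge p/2$, whence $\mu-p\ge\mu/3$. Concavity gives $f\le\mathrm E[R/(k+bR)]\le\mu/\Lambda$. Inserting these bounds and (9) into (15) and (2) yields

$$\delta\ge\frac{2b\,\eta\min(1,b)}{3(1+2b)^3}\left(\frac f\Lambda\right)^2.$$

In both cases (3) follows from $f=F^*/(1+b)$ and $\Lambda\le(1+b)n$. ∎

## B Every Ordering of the Cutoffs Occurs

We use the KKM lemma [8] in the following form. Let a simplex have barycentric coordinates $(\delta_k)_{k\in I}$, and let $(S_k)_{k\in I}$ be closed subsets of it. If every point lies in some $S_k$ for which its coordinate $\delta_k$ is positive, then the sets $S_k$ have a common point.

**Theorem 2:** Assume independent judgments, $0<\beta<\infty$, and $0<C_F\le1$. For each $n$ there is an $\varepsilon>0$ such that, for all $u_0,\dots,u_n\in(-\varepsilon,\varepsilon)$, some test set $1>p_1>\dots>p_n>0$ has

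$$e_0-u_0=e_1-u_1=\dots=e_n-u_n.$$

Moreover, a nonempty family of subsets of the documents is the family of optimal classifications for some choice of probabilities if and only if it is totally ordered by inclusion.

**Proof:** Put $p_0=1$ and $p_{n+1}=0$. The sorted test sets form a simplex with barycentric coordinates $\delta_k=p_k-p_{k+1}$, for $0\le k\le n$. We claim that

$$\delta_k=0\quad\Longrightarrow\quad e_k<\max_je_j.\tag{16}$$

At the all-zero test set only cutoff 0 is optimal, and $\delta_0=1$. At any other test set there are three cases:

- For $1\le k\le n-1$, the claim is Theorem 1.
- If $\delta_0=0$, then $p_1=1$ and $e_0=0<e_1$.
- If $\delta_n=0$, then $p_n=0$. Assigning document $n$ only enlarges the denominator, so $e_n<e_{n-1}$.

The $e_k$ are continuous and the facets are compact. Hence there is an $\varepsilon>0$ such that $e_k\le\max_je_j-2\varepsilon$ whenever $\delta_k=0$.

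Let $S_k$ be the closed set on which $e_k-u_k=\max_j(e_j-u_j)$. These sets cover the simplex, and $S_k$ misses the facet $\delta_k=0$. The KKM lemma gives a common point. It lies on no facet, which proves the first assertion.

By (16), optimal classifications are threshold sets, so they are nested. Conversely, given a nonempty nested family, number the documents so that all its members are cutoffs. Apply the first assertion with $u_k=\varepsilon/2$ for those cutoffs and $u_k=0$ for the others. ∎

## C The Margin Bounds Are Sharp

**Theorem 3:** Assume independent judgments, and fix $0<\beta<\infty$ and $0<C_F\le1$. Constants and error terms below depend only on these two parameters.

(a) If $2\le k\le n-1$ and cutoffs $k-1$, $k$, and $k+1$ are all optimal, then $\delta_k=(1+o(1))\,2bK/\Lambda^3$, uniformly as $\Lambda\to\infty$.

(b) Equation 4 holds as $n\to\infty$.

(c) For all large $n$ and every $\varphi\in[(\ln n)/n,\,1]$, some test set of size $n$ has $F^*=\Theta(\varphi)$ and an optimal cutoff with margin $\Theta((\varphi/n)^2)$.

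**Proof:** We use the notation of Appendix A.

*Part (a).* Equality now holds in (6) and (8). By (10), $h(x)+Kx^{-b}$ is nonincreasing. So (11) and association give

$$\delta\,\mathrm E\left[\frac1{U+1}\right]=m\operatorname{cov}_Q(h(X),X)\le-mK\operatorname{cov}_Q(X^{-b},X).\tag{17}$$

Since $V-b\ge k\ge2$, the last covariance is finite and (13) applies with $t=-b$.

Fix $c\ge-b-1$, and let $Y$ be $U+c$ or $V+c$. Then $Y\ge1$, $\mathrm EY=\Lambda+O(1)$, and $\operatorname{var}Y\le b\Lambda$. Hence $\Lambda/Y\to1$ in probability.

Chernoff's bound states that a sum $S$ of independent Bernoulli variables satisfies $P(S\le\mathrm ES-y)\le\exp(-y^2/(2\mathrm ES))$. Taking $y=\Lambda/(3b)$ and using $\mathrm ES\le\Lambda/b$ gives $P(Y<\Lambda/2)\le e^{-\Lambda/(18b)}$ for large $\Lambda$. We have $\Lambda/Y\le\Lambda$ on this event and $\Lambda/Y\le2$ off it. Therefore $\Lambda/Y\to1$ in $L^j$ for every finite $j$, uniformly over test sets.

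It follows that $\mathrm E[1/(U+1)]\sim\Lambda^{-1}$ and $m\sim\Lambda^{-2}$. The first term on the right of (13) is $(-2b+o(1))\Lambda^{-4}$. The weight $1/(mV(V-1))$ also tends to 1 in every $L^j$. For $t\in\{-b,1\}$, the identity

$$\psi_t(V)-1=-\frac{2t}{V+t}-\frac{t(1-t)}{(V+t)(V+t-1)}$$

then shows that $\Lambda(\psi_t(V)-1)$ tends to the constant $-2t$ in $L^2(Q)$. So the last term of (13) is $o(\Lambda^{-4})$.

Now (17) gives $\delta\le(1+o(1))2bK/\Lambda^3$. The reverse inequality follows from (2).

*Estimates for parts (b) and (c).* Jensen's inequality, applied to $f_k=\sum_{i\le k}p_i\mathrm E[1/D_i]$, gives the first bound below. The others follow from the definitions, with $p_1<1$ in the lower bound on $e_0$:

$$f_k\ge\frac{\sum_{i\le k}p_i}{k+b+b\mu},\qquad\frac\mu n\le e_n\le\frac{(1+b)\mu}n,\qquad C_Fe^{-\mu/(1-p_1)}\le e_0\le e^{-\mu}.\tag{18}$$

In particular $e_0=e_n$ implies $\mu e^\mu\le n$, and so $\mu\le\ln n$ for $n\ge3$.

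Suppose cutoffs $n-2$, $n-1$, and $n$ are all optimal, and put $f=f_n$. By (9), every $p_i\ge f$. By (18),

$$\sum_i(p_i-f)=\mu-nf\le bf(1+\mu)\le\frac{b\mu(1+\mu)}n.$$

Also $p_{n-1}\le\mu/(n-1)$. For $k=n-1$ we therefore have $K\le bp_1\mu(1+\mu)/n+b\mu^2/(n-1)$ and $\Lambda\ge n-1$. Part (a) gives

$$\delta_{n-1}\le(2b^2+o(1))\,\frac{\mu^2+p_1\mu(1+\mu)}{n^4}.\tag{19}$$

*Part (b), upper bound.* By Theorem 2 there is a test set on which all cutoffs tie. It has $\mu\le\ln n$. Since $f_1=f_n\le\mu/n$, (18) gives $p_1\le f_1(1+b+b\mu)=o(1)$. By (19), $\gamma_n\le(2b^2+o(1))(\ln n)^2/n^4$.

*Part (b), lower bound.* It suffices to consider an optimal cutoff $k$ with margin at most $2b^2(\ln n)^2/n^4$. By (3), $F^*=O((\ln n)/n)$. Applying (18) to $e_n\le F^*$, $e_1\le F^*$, and $e_0\le F^*$, in that order, gives

$$\mu=O(\ln n),\qquad p_1=o(1),\qquad\mu\ge(1-p_1)\ln(C_F/F^*)\ge(1-o(1))\ln n.$$

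By (9) and (18), $p_k\ge f_k\ge f_n\ge(1-o(1))(\ln n)/n$. Hence (15) gives $K\ge(b-o(1))(\ln n)^2/n$. Since $\Lambda+2b\le(1+o(1))n$, bound (2) gives $\delta_k\ge(2b^2-o(1))(\ln n)^2/n^4$.

*Part (c).* It is enough to find a test set with $F^*=\Theta(\varphi)$ whose last three cutoffs are optimal. Then $\mu=\Theta(n\varphi)\to\infty$ by (18), and (19) and (3) give the stated margin.

If $p_1=\dots=p_r=1$ with $r\ge1$, then $e_r\ge(1+b)r/(r+b\mu)\ge r/\mu$. Together with $e_n\ge\mu/n$, this gives

$$\max(e_r,e_n)\ge\sqrt{r/n}.\tag{20}$$

Suppose first that $\varphi<n^{-1/2}$. Replace $e_0$ by $\max(e_0,\varphi)$ in the proof of Theorem 2. Property (16) persists, using (20) with $r=1$ on the facet $p_1=1$. We obtain a test set with

$$e_1=\dots=e_n=\max(e_0,\varphi)=F^*.$$

Either $F^*=\varphi$, or $e_0=e_n$ and so $\varphi\le F^*\le(1+b)(\ln n)/n\le(1+b)\varphi$.

Suppose instead that $\varphi\ge n^{-1/2}$. Let $r=\min(\lfloor\varphi^2n\rfloor,n-2)$, so that $r=\Theta(\varphi^2n)$. The face $p_1=\dots=p_r=1$ has barycentric coordinates $\delta_r,\dots,\delta_n$. By (16) and the KKM lemma, it contains a test set on which cutoffs $r,\dots,n$ are all optimal. Here $R\ge1$, so

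$$\mu\,\mathrm E\frac1R\le2\sum_ip_i\,\mathrm E\frac1{R+1}\le2\sum_i\mathrm E\frac{Z_i}R=2.$$

Thus $f_r\le2r/(b\mu)$. Also $f_r=f_n\le\mu/n$, so $f_r^2\le2r/(bn)$. With (20), this shows that $F^*=\Theta(\varphi)$. ∎

## D The Jaccard Measure Satisfies the PSP

In this appendix $e_k$ denotes the expected Jaccard score. The value $e_0$ is unchanged, and independence gives, for $k\ge1$,

$$e_k=g_k\sum_{i\le k}p_i,\qquad g_k=\mathrm E\left[\frac1{k+\sum_{i>k}Z_i}\right].$$

The same factorization holds for any nonempty classification. Exchanging an assigned document for a more probable unassigned one increases both factors, so every optimal classification is a cutoff.

**Theorem 4:** Assume independent judgments whose probabilities are not all zero, and let $0\le C_F\le1$. Every cutoff $1\le k\le n-1$ that is optimal for $J$ satisfies (5). For fixed $C_F>0$, Theorem 2 holds for $J$, and the infimum of the margins of optimal cutoffs on $n$ documents is $(2+o(1))(\ln n)^2/n^4$.

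**Proof:** Put $p=p_k$, $q=p_{k+1}$, $\delta=p-q$, and $\sigma=\sum_{i\le k}p_i$. Let $M=k+\sum_{i>k+1}Z_i$ and $z=\mathrm E[1/(M(M+1))]$. Let $\mathrm E'$ denote expectation after reweighting by $1/(zM(M+1))$, and put $x=\mathrm E'M\in[k,n-1]$.

Then $g_{k+1}=zx$ and $g_k=z(x+1-q)$. The condition $e_k\ge e_{k+1}$ becomes

$$\sigma(1-q)\ge qx.\tag{21}$$

Since $\sigma\le k\le x$, it follows that $q\le1/2$. If $k=1$, then (21) gives $\delta\ge pq$, which implies the first bound in (5).

For $k\ge2$, put $y=\mathrm E'[1/(M-1)]$ and $M'=M+Z_{k+1}$. Then

$$g_{k-1}-g_k=(1-p)\,\mathrm E\frac1{M'(M'-1)}=(1-p)\,z\,\big(1+2(1-q)y\big).\tag{22}$$

The condition $e_k\ge e_{k-1}$ reads $(\sigma-p)(g_{k-1}-g_k)\le pg_k$. Jensen's inequality gives $y\ge1/(x-1)$, so

$$\sigma(1-p)\le p(1-p)+\frac{p(x-1)(x+1-q)}{x+1-2q}=p\left(x-\delta-\frac{2q(1-q)}{x+1-2q}\right).$$

Multiply by $1-q$, and use (21) and $p(1-q)-q(1-p)=\delta$. The result is

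$$\delta x\ge p(1-q)\left(\delta+\frac{2q(1-q)}{x+1-2q}\right).\tag{23}$$

As $x\le n-1$, the first bound in (5) follows.

For $k\ge2$, association in (22) also gives $g_{k-1}-g_k\ge(1-p)g_kg_{k-1}$. Rewriting $e_k\ge e_{k-1}$ as $pg_{k-1}\ge\sigma(g_{k-1}-g_k)$, we get $p\ge(1-p)J^*$. For $k=1$ we have $J^*\le p$ directly. In either case

$$p\ge J^*/(1+J^*)\ge J^*/2.\tag{24}$$

If $q\le p/2$, then $\delta\ge J^*/4$. Otherwise the first bound in (5) and $q\le1/2$ give $\delta\ge p^2/(4n^2)$. This proves the second bound in (5).

Now fix $C_F>0$. The proof of Theorem 2 applies unchanged, with (5) in place of Theorem 1.

Take a test set on which all cutoffs tie. Then $\mu/n=e_n=e_0\le e^{-\mu}$, so $\mu\le\ln n$ for $n\ge3$. At $k=n-1$ the variable $M$ is constant, and every inequality leading to (23) is an equality. Since $q\le p\le\mu/(n-1)$,

$$\delta=\frac{2pq(1-q)^2}{(n-2q)\big(n-1-p(1-q)\big)}\le(2+o(1))\frac{(\ln n)^2}{n^4}.$$

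Conversely, suppose an optimal cutoff has $\delta\le2(\ln n)^2/n^4$. By (5), $J^*=O((\ln n)/n)$. From $e_n=\mu/n$ and $e_1\ge p_1/(1+\mu)$ we get $\mu=O(\ln n)$ and $p_1=o(1)$. The lower bound on $e_0$ in (18) then gives $\mu\ge(1-o(1))\ln n$.

Since $J^*\ge\mu/n$, (24) shows that both $p$ and $q=p-\delta$ are at least $(1-o(1))(\ln n)/n$. Also $q\le p_1=o(1)$. The first bound in (5) now gives $\delta\ge(2-o(1))(\ln n)^2/n^4$. ∎
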